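# Robust constrained Model Predictive Control with Gated Recurrent Unit models having an arbitrary update gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an output-feedback robust Model Predictive Control for plants described by a single-layer Gated Recurrent Unit with bounded perturbations. The available guarantees for this model rest on an incremental stability condition that forces the recurrent weights of the update gate to be small. We prove recursive feasibility, satisfaction of input and output constraints and exponential Input-to-State Stability from every feasible initial condition, for an arbitrary update gate and every control horizon. The hypotheses are a condition on the candidate activation and the reset gate alone, and strict robust admissibility of the set-point. Perturbations of the output and of the update gate have zero gain to the state. Under the hypotheses of Schimperna and Magni, the new optimization problem has the same decision variables as theirs and is feasible whenever theirs is. We also give a spectral test that implies our network condition. The test is exact among entrywise bounds on the recurrent candidate and reset matrices: when it fails, some network within the bounds cannot be regulated exponentially under persistent output noise by any causal controller.

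*Keywords:* Model Predictive Control; Gated Recurrent Units; Output feedback; Constrained systems; Interval methods.

## I. Introduction

Recurrent neural networks are a common choice of model for Model Predictive Control (MPC) [1] when only input-output data are available. The Gated Recurrent Unit (GRU) [2] is one of the most used. Its state cannot be measured and its predictions are inexact, so hard output constraints call for a robust output-feedback design.

The existing theory is built on Incremental Input-to-State Stability (δISS). In [3] an inequality $\nu<1$ on the weights is shown to imply δISS of a GRU. In [4] δISS is used to design an observer and an input-constrained MPC. Output constraints and model uncertainty are treated by Schimperna and Magni in [5], and in [6] for Long Short-Term Memory networks. The main theorem of [5] gives recursive feasibility, constraint satisfaction and Input-to-State Stability (ISS) under four hypotheses:

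- the inequality $\nu<1$;
- a similar inequality for the observer;
- a margin on the set-point that depends on the horizon and on the observer;
- an inequality linking horizon, observer gains and uncertainty.

The first hypothesis is restrictive. It forces the infinity norm of the recurrent matrix of the update gate below $1.05$, and this bound tends to zero when the gate is allowed to retain long memory.

Later work has considered other architectures. Stability conditions for lighter gated networks are derived in [7], [8], and in [8] unconditional δISS is obtained by removing the state from the gates. In [9] global δISS is replaced by regional closed-loop conditions, for networks without multiplicative gates. The general output-feedback frameworks [10], [11] allow unstable plants but assume incremental detectability. To our knowledge, [5] is still the strongest result specific to GRU models with output constraints.

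A different approach to robustness propagates sets. Interval predictions are used for MPC in [12], and are combined with set-valued estimation in [13]–[15]. We adopt this approach, together with a cost that measures the distance from a target set [16] and a prediction that extends beyond the control horizon [17]. Three further ideas are borrowed. The GRU is viewed as a convex combination of the identity and the candidate activation, as in [18]. Nested boxes give convergence regardless of the update rates, as in asynchronous iterations [19], [20]. Global attractivity is deduced from the absence of nontrivial fixed boxes, as for mixed monotone maps [21].

In this paper we design an MPC for which the theorem of [5] can be strengthened as follows.

1. Nothing is assumed about the update gate. The model may be neither δISS nor incrementally detectable (Theorem 11 and Section V).
2. No convergence condition on the observer and no inequality on the control horizon are needed. For the plant of [5], the margin on the set-point is reduced to the necessary one.
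3. Perturbations may also enter the state equation. The ISS estimate is exponential, with zero gain from the output and update-gate perturbations.
4. Under the hypotheses of [5], no feasible initial condition is lost (Theorem 12).
5. The inequality $\nu<1$ can be replaced by a spectral test (Theorem 5). For exponential convergence under persistent noise, no weaker entrywise bound on the recurrent matrices suffices, whatever the controller (Theorem 14).

### A. Notation and stability definitions

The symbol $\|\cdot\|$ denotes the infinity norm of a vector or the induced norm of a matrix, and $\|v\|_Q^2=v^\top Qv$. Absolute values, maxima, squares and inequalities act entry by entry. The entrywise product is $\circ$, the $j$-th component of $v$ is $v_{(j)}$, and $\mathbf 1$ is the vector of ones. We write $D(v)$ for the diagonal matrix with diagonal $v$ and $\operatorname{sr}(A)$ for the spectral radius of $A$.

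Let $\mathcal X=[-1,1]^n$. A *box* is a product of $n$ nonempty closed intervals, contained in $\mathcal X$. The smallest box containing $S$ is $\operatorname{hull}S$. The distance between two boxes is the largest difference between corresponding endpoints. For boxes $B$ and $S$, where $S$ may be a point, we set

$$|B|_S=\max_{x\in B}\operatorname{dist}(x,S),\qquad \mathcal N(S,t)=\{x\in\mathcal X:\operatorname{dist}(x,S)\le t\}.$$

**Definition 1 (Incremental properties).** A system $x_{k+1}=f(x_k,u_k)$, $y_k=g(x_k)$ is *incrementally detectable* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories satisfy

$$\|x_k-x_k'\|\le\beta(\|x_0-x_0'\|,k)+\gamma\Big(\max_{i<k}\|u_i-u_i'\|\Big)+\gamma\Big(\max_{i\le k}\|y_i-y_i'\|\Big).$$

It is *δISS* if this holds without the last term.

**Definition 2 (Exponential ISS).** Consider a closed loop whose controller knows a box $B_0\ni x_0$. It is *exponentially ISS* at $\bar x$ with respect to $w$, on a given family of initial boxes, if there are $C,\gamma>0$ and $\lambda\in(0,1)$ such that all its trajectories satisfy

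$$\|x_k-\bar x\|\le C\lambda^k|B_0|_{\bar x}+\gamma\max_{i<k}\|w_i\|.$$

## II. Control algorithm

The plant must be regulated to the equilibrium associated with a set-point $\bar y$, subject to

$$u_k\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\},\qquad y_k\in\mathcal Y=\{y\in\mathbb R^p:Ly\le d\}.\tag{1}$$

The controller consists of an observer and an MPC. The observer returns a box $B_k$ that contains the state. The MPC solves a Finite Horizon Optimal Control Problem (FHOCP) in which this box is propagated through the network, and applies the first input.

Both the constraints and the cost are evaluated on the predicted boxes. The estimation error therefore does not have to decay for every input sequence, because the MPC selects inputs for which it stays under control.

## III. Gated Recurrent Unit model and observer

### A. Gated Recurrent Unit networks with an arbitrary update gate

We assume that the plant is the perturbed GRU

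$$\begin{aligned}
x_{k+1}&=z_k\circ x_k+(1-z_k)\circ h_k,\\
z_k&=\sigma(W_zu_k+U_zx_k+b_z+w_{z,k}),\\
r_k&=\sigma(W_ru_k+U_rx_k+b_r),\\
h_k&=\tanh(W_hu_k+U_h(r_k\circ x_k)+b_h+w_{h,k}),\\
y_k&=U_ox_k+b_o+w_{y,k},
\end{aligned}\tag{2}$$

where $\sigma$ is the logistic function and $x_0\in\mathcal X$. The vectors $z$, $r$ and $h$ are the update gate, the reset gate and the candidate activation. The perturbations have known finite bounds

$$\|w_{z,k}\|\le\bar w_z,\qquad\|w_{h,k}\|\le\bar w_h,\qquad\|w_{y,k}\|\le\bar w_y.\tag{3}$$

The plant of [5] is the case $\bar w_z=\bar w_h=0$. We suppose that $LU_o$ has no zero row, as is implicit in [5], and set $c=|LU_o|\mathbf 1$ and $w_L=\bar w_y|L|\mathbf 1$.

The unperturbed maps are written $f(x,u)$, $z(x,u)$, $r(x,u)$ and $h(x,u)$. The target is an equilibrium $(\bar x,\bar u)\in\mathcal X\times\mathcal U$ of $f$ with $U_o\bar x+b_o=\bar y$. The equilibrium equation is equivalent to $\bar x=h(\bar x,\bar u)$, so $\bar x$ is an interior point of $\mathcal X$.

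Define

$$\bar\sigma_z=\sigma(\|[W_z\ U_z\ b_z]\|+\bar w_z),\quad\bar\sigma_r=\sigma(\|[W_r\ U_r\ b_r]\|),\quad\bar\phi_h=\tanh\|[W_h\ U_h\ b_h]\|,$$

and

$$\mu=\|U_h\|\Big(\bar\sigma_r+\frac{\|U_r\|}{4}\Big),\qquad\nu=\mu+\frac{1+\bar\phi_h}{4(1-\bar\sigma_z)}\|U_z\|.\tag{4}$$

The hypothesis $\nu<1$ of [5] implies $\|U_z\|(1+\exp\|U_z\|)<4$, which gives the bound quoted in the Introduction.

For a box $B$, an input $u\in\mathcal U$ and $\omega\ge0$, consider the boxes

$$\begin{aligned}
\mathcal Z(B,u)&=\operatorname{hull}\{\sigma(W_zu+U_zx+b_z+w):x\in B,\ \|w\|\le\bar w_z\},\\
\mathcal R(B,u)&=\operatorname{hull}\{r(x,u):x\in B\},\\
\mathcal H_\omega(B,u)&=\operatorname{hull}\{\tanh(W_hu+U_h(r\circ x)+b_h+w):r\in\mathcal R(B,u),\ x\in B,\ \|w\|\le\omega\},\\
\mathcal F_\omega(B,u)&=\{z\circ x+(1-z)\circ h:z\in\mathcal Z(B,u),\ x\in B,\ h\in\mathcal H_\omega(B,u)\}.
\end{aligned}\tag{5}$$

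We omit $u$ when $u=\bar u$, and omit $\omega$ when $\omega=\bar w_h$. Superscripts denote iterates with input $\bar u$.

These boxes are computed with $O(n^2+nm)$ operations, the same order as one step of the network. Indeed, multiplication by a matrix $U$ transforms centres by $U$ and widths by $|U|$, the activations are increasing, and the remaining operations attain their extrema at endpoints. The following properties are immediate.

- **(P1)** If $x_k\in B$ and $\|w_{h,k}\|\le\omega$, then $x_{k+1}\in\mathcal F_\omega(B,u_k)$.
- **(P2)** The boxes (5) are nondecreasing in $B$ and $\omega$ with respect to inclusion.
- **(P3)** They are Lipschitz functions of $(B,u,\omega)$.

By (P2), the boxes $\mathcal H_\omega^k(\mathcal X)$ decrease with $k$. Their intersection is a box $\Omega_\omega$ that does not depend on the update gate.

**Lemma 3.** For arbitrary weights and every $\omega\ge0$:

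(a) $\mathcal F_\omega(B)\subseteq B$ if and only if $\mathcal H_\omega(B)\subseteq B$, and $\mathcal F_\omega(B)=B$ if and only if $\mathcal H_\omega(B)=B$;

(b) $\Omega_\omega$ is the largest fixed box of both maps, and $\mathcal F_\omega^k(\mathcal X)$ decreases to $\Omega_\omega$;

(c) $\Omega_\omega\subset\operatorname{int}\Omega_{\omega'}$ for $\omega'>\omega$, and $\Omega_{\omega'}\to\Omega_\omega$ as $\omega'\downarrow\omega$.

**Proof:** See Appendix A.

For $\xi\in[0,1)^n$ and $r\in(0,1)^n$, define the nonnegative matrix

$$J(\xi,r)=D(1-\xi^2)\,|U_h|\,\big(D(r)+D(r\circ(1-r)\circ\xi)\,|U_r|\big).\tag{6}$$

**Assumption 4.** $\Omega_0=\{\bar x\}$ and $\operatorname{sr}J(|\bar x|,r(\bar x,\bar u))<1$.

This assumption involves none of $W_z$, $U_z$, $b_z$ and $\bar w_z$. The next theorem allows it to be checked on the weights, for all set-points at once.

**Theorem 5.** Suppose that one of the following conditions holds:

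- **(C1)** $\operatorname{sr}J(\xi,r)<1$ for all $\xi\in[0,1)^n$ and $r\in(0,1)^n$;
- **(C2)** $\mu<1$;
- **(C3)** $|U_h|\max\{v,\tfrac14|U_r|v\}\le v$ for some vector $v>0$.

Then every $\bar u\in\mathcal U$ has exactly one equilibrium $\bar x\in\mathcal X$, and Assumption 4 holds at it. Moreover, (C3) implies (C1).

**Proof:** See Appendix B.

Condition (C2) is $\nu<1$ with the update-gate term deleted. Condition (C3) can be tested by linear programming. For $v=\mathbf 1$ it reads $\|U_h\|\max\{1,\|U_r\|/4\}\le1$, which admits networks with $\mu$ arbitrarily close to $2$.

### B. Observer for the GRU model

The observer starts from a box $B_0\ni x_0$. It may be any causal rule that produces boxes with

$$x_{k+1}\in B_{k+1}\subseteq\mathcal F(B_k,u_k).\tag{7}$$

By (P1), one such rule is the set-membership update

$$B_{k+1}=\operatorname{hull}\{x\in\mathcal F(B_k,u_k):\|y_{k+1}-U_ox-b_o\|\le\bar w_y\},$$

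which requires $2n$ linear programs. Property (7) is preserved under intersection with any other box known to contain the state. When the observer of [4], [5] is available, its error bound can be used in this way.

## IV. MPC design

### A. Tightened constraint design

A box with centre $x^c$ and vector of half-widths $x^r$ is called *admissible* if

$$L(U_ox^c+b_o)+|LU_o|x^r+w_L\le d.\tag{8}$$

This holds exactly when $y\in\mathcal Y$ for every state in the box and every $w_y$ allowed by (3). In particular, a box contained in an admissible box is admissible.

The following lemma bounds the tightening along a prediction. Its second estimate shows that the update gate amplifies a small uncertainty by a factor controlled by the distance travelled, however many steps are taken.

**Lemma 6.** Let $\bar w_z=\bar w_h=0$ and $\mu<1$. For inputs $u_i\in\mathcal U$, let $x_{i+1}=f(x_i,u_i)$ and $B_{i+1}=\mathcal F(B_i,u_i)$, with $x_0\in\mathcal X$ and $|B_0|_{x_0}\le t$. Set

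$$\rho_\mu=\bar\sigma_z+(1-\bar\sigma_z)\mu,\qquad\rho_s=\bar\sigma_z+(1-\bar\sigma_z)\nu,\qquad G_i=\exp\Big(4\|U_z\|\sum_{l<i}\|x_{l+1}-x_l\|\Big).$$

Then $|B_i|_{x_i}\le\rho_s^it$. If $\|U_z\|G_it\le1$, then also $|B_i|_{x_i}\le\rho_\mu^iG_it$.

**Proof:** See Appendix C.

### B. Robust MPC formulation

**Assumption 7.** The box $\Omega_{\bar w_h}$ satisfies (8) strictly.

Under Assumption 4 and for $\bar w_h=0$, this is simply

$$L\bar y+w_L<d.\tag{9}$$

By Lemma 3(c), inequality (9) then also implies Assumption 7 for all $\bar w_h$ below a positive threshold. The threshold depends neither on the update gate nor on the horizon.

**Definition 8 (Terminal ingredients).** Terminal ingredients consist of boxes $T$ and $\mathcal X_f$, an integer $M\ge1$ and a number $\rho\in(0,1)$ such that:

- **(T1)** $\bar x\in T$ and $\mathcal F(T)\subseteq T$, with $T=\{\bar x\}$ if $\bar w_h=0$;
- **(T2)** $\mathcal X_f$ is admissible, $\mathcal F(\mathcal X_f)\subseteq\mathcal X_f$, and $\mathcal N(T,\delta_f)\subseteq\mathcal X_f$ for some $\delta_f>0$;
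- **(T3)** $|\mathcal F^M(B)|_T\le\rho|B|_T$ for every box $B$.

**Lemma 9.** (a) Under Assumptions 4 and 7, there are boxes $T$ and $\mathcal X_f$, independent of the update gate, that give terminal ingredients for every $\rho\in(0,1)$ and all sufficiently large $M$. For large $M$ one also has $\mathcal F^{M-1}(\mathcal X)\subseteq\mathcal X_f$.

(b) Let $\alpha=\min_j(d-L\bar y-w_L)_{(j)}/c_{(j)}$. If $\mu<1$ and $\bar w_h<(1-\mu)\alpha$, then both assumptions hold, and one can take

$$M=1,\qquad\rho=\rho_\mu=\bar\sigma_z+(1-\bar\sigma_z)\mu,\qquad T=\mathcal N\Big(\bar x,\frac{\bar w_h}{1-\mu}\Big),\qquad\mathcal X_f=\mathcal N(\bar x,\alpha).$$

**Proof:** See Appendix D.

Choose positive definite matrices $Q$ and $R$, a weight $s\ge n\lambda_{\max}(Q)/(1-\rho^2)$, and the state cost

$$\ell(B)=\max_{x\in B}\min_{x'\in T}\|x-x'\|_Q^2.$$

For diagonal $Q$ this cost is evaluated coordinate by coordinate.

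**Definition 10 (FHOCP).** For a control horizon $N\ge1$, the problem at time $k$ is

$$\begin{aligned}
\min_{u_{0|k},\dots,u_{N-1|k}\in\mathcal U}\quad&\sum_{i=0}^{N-1}\Big(\ell(B_{i|k})+\|u_{i|k}-\bar u\|_R^2\Big)+s\sum_{i=N}^{N+M-1}|B_{i|k}|_T^2\\
\text{s.t.}\quad&B_{0|k}=B_k,\qquad B_{i+1|k}=\mathcal F(B_{i|k},u_{i|k}),\\
&u_{i|k}=\bar u\quad\text{for }i\ge N,\\
&B_{i|k}\text{ admissible for }i=0,\dots,N+M-2,\\
&B_{N+M-1|k}\subseteq\mathcal X_f.
\end{aligned}\tag{10}$$

There are $mN$ decision variables for every $M$. When the problem is feasible, a minimizer exists by continuity and compactness. The control law is $u_k=u^*_{0|k}$ for any minimizer.

### C. Recursive feasibility and stability analysis

The following theorem is the main result.

**Theorem 11.** Consider the plant (2)–(3) with arbitrary $W_z$, $U_z$, $b_z$ and $\bar w_z$, and let Assumptions 4 and 7 hold. Take any terminal ingredients, any $N\ge1$ and any observer satisfying (7). If $x_0\in B_0$ and (10) is feasible at $k=0$, then:

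(a) the FHOCP is feasible and the constraints (1) hold for all $k\ge0$;

(b) for all $k\ge0$,

$$|B_k|_T+\|u_k-\bar u\|\le C\lambda^k|B_0|_T,\tag{11}$$

$$\|x_k-\bar x\|\le C\lambda^k|B_0|_{\bar x}+\gamma\max_{i<k}\|w_{h,i}\|.\tag{12}$$

The constants $C,\gamma>0$ and $\lambda\in(0,1)$ do not depend on $x_0$, $B_0$, the observer or the perturbation sequences.

The FHOCP is feasible for every $B_0\subseteq\mathcal X_f$. If $\mathcal F^{M-1}(\mathcal X)\subseteq\mathcal X_f$, its terminal constraint is redundant. If in addition $\mathcal X$ is admissible, it is feasible for every $B_0$.

**Proof:** See Appendix E.

For the plant of [5] we have $T=\{\bar x\}$. The state, its estimate and the input then converge exponentially, even when $w_y$ does not vanish. The next result compares the feasible sets in that setting.

**Theorem 12.** Let $\bar w_z=\bar w_h=0$ and $\nu<1$, and let the set-point assumption of [5] hold. Then Lemma 9(b) applies, and every terminal weight $s$ allowed in [5] is allowed here. Suppose that an input sequence is feasible for the FHOCP of [5], with any observer gains, at the estimate $\hat x\in\mathcal X$ with error bound $\hat e$. Then it is feasible for (10) at the box $\mathcal N(\hat x,\hat e)$, with the same $N$ and the ingredients of Lemma 9(b).

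**Proof:** See Appendix F.

We finally examine how far the hypotheses could be weakened by using a different controller.

**Definition 13 (Exact regulation).** Let $\bar w_z=\bar w_h=0$ and $\bar w_y>0$. An equilibrium is *exactly regulable* if there are $C,t_0>0$ and $\lambda\in(0,1)$ with the following property. For each $t\in(0,t_0]$, some causal law $u_k=\kappa_k(y_0,\dots,y_k)$ ensures (1) and

$$\|x_k-\bar x\|+\|u_k-\bar u\|\le C\lambda^kt$$

for all $k\ge0$, all $x_0\in\mathcal N(\bar x,t)$ and all $w_y$ satisfying (3).

**Theorem 14.** Let $\bar w_z=\bar w_h=0$ and $\bar w_y>0$, and suppose that (9) holds for some $\bar y\in\mathbb R^p$.

(a) Every exactly regulable equilibrium satisfies (9) and $\operatorname{sr}\big(\partial_xf(\bar x,\bar u)\big)<1$.

(b) For nonnegative $n\times n$ matrices $U_h^\star$ and $U_r^\star$, the following are equivalent:

1. the pair $(U_h^\star,U_r^\star)$ satisfies (C1);
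2. for every GRU with $|U_h|\le U_h^\star$ and $|U_r|\le U_r^\star$, Assumptions 4 and 7 hold at every equilibrium satisfying (9);
3. for every such GRU, every equilibrium satisfying (9) is exactly regulable.

If (C1) fails, a counterexample to statement 3 exists for any prescribed update gate, $W_r$, $W_h$, $U_o$ and $\bar u$.

**Proof:** See Appendix G.

**Remark 15.** Global optimality is not needed in Theorem 11. As in suboptimal MPC [22], it suffices to find a feasible sequence that costs no more than the shifted previous solution, and no more than the constant sequence $\bar u$ when the latter is feasible.

**Remark 16.** With zero observer gains, the horizon inequality of [5] holds automatically and $w_y$ does not affect the state, because the measurements are discarded. Theorem 11 gives both properties while the measurements are used. The restriction $\nu<1$ is present in [5] for every choice of gains.

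## V. Numerical example

The following example can be checked by hand. Let $n=2$, $m=p=1$, $\vartheta=\operatorname{artanh}(3/4)+1/8$, and

$$U_z=8I,\qquad W_z=2\cdot\mathbf 1,\qquad U_h=I,\qquad W_h=\vartheta\mathbf 1,\qquad U_o=[\,1/2\ \ 1/2\,].$$

All other weights are zero. The output constraint is $|y|\le0.7$, with $\bar w_y=0.1$ and $\bar w_h=0$. Here $\mu=1/2$, whereas $\nu>2(1+\exp 10)>4\cdot10^4$.

Without perturbations, each neuron obeys

$$\chi^+=z\chi+(1-z)\tanh(\vartheta u+\chi/2),\qquad z=\sigma(2u+8\chi).$$

At $(\chi,u)=\pm(1/4,-1)$ one finds $z=1/2$, $h=\mp3/4$ and $\chi^+=\mp1/4$. An alternating input therefore produces an orbit of period two. Along this orbit,

$$\frac{\partial\chi^+}{\partial\chi}=z+8z(1-z)(\chi-h)+\frac{(1-z)(1-h^2)}{2}=\frac{39}{64}\pm2.$$

The multiplier is $(39/64)^2-4\approx-3.63$, so the orbit is unstable.

Let $\chi_k$ be this orbit and $\chi'_k$ a scalar trajectory with the same input. The states $(\chi_k,\chi_k')$ and $(\chi_k',\chi_k)$ produce the same output. By instability, they can start arbitrarily close and separate by a fixed small amount while the constraints still hold. The network is thus neither δISS nor incrementally detectable, even inside the constraint set. Results that assume either property there do not apply, whichever certificate is used.

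Now take any $|\bar y|<0.6$, which is exactly condition (9). The equilibrium is $\bar x=\bar y\mathbf 1$, with $\bar u=(\operatorname{artanh}\bar y-\bar y/2)/\vartheta\in\mathcal U$. Lemma 9(b) gives (T1) and (T3) with $M=1$.

The map $\chi\mapsto\tanh(\vartheta\bar u+\chi/2)$ is increasing, has slope at most $1/2$ and fixes $\bar y$. It therefore maps $[-0.6,0.6]$ into itself. By Lemma 3(a), the box $\mathcal X_f=[-0.6,0.6]^2$ satisfies (T2).

Theorem 11 then gives constraint satisfaction and exponential convergence from $B_0=[-0.6,0.6]^2$, already for $N=M=1$ and for any $\bar w_z$. No controller can handle a larger square centred at the origin, since the output constraint could then be violated at $k=0$.

## VI. Conclusion

Robust constrained MPC with a GRU model does not require incremental stability. When boxes are used in both the constraints and the cost, the limit sets of the predictor do not depend on the update gate. A condition on the candidate activation and the reset gate then gives recursive feasibility and exponential ISS at strictly admissible set-points. For exact regulation, the resulting test (C1) is necessary and sufficient among entrywise bounds on $U_h$ and $U_r$.

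Some limitations remain. Assumption 4 need not be necessary for an individual network with weights of mixed sign. When Lemma 9(b) does not apply, the tail length $M$ may be large. The cost does not penalize motion inside $T$, and the scheme does not remove an output offset caused by $w_y$.

## Appendix: Proofs

### A. Proof of Lemma 3

*Part (a).* Fix a coordinate. Let $x_2$ and $h_2$ be the upper endpoints of $B$ and $\mathcal H_\omega(B)$. The upper endpoint of $\mathcal F_\omega(B)$ is

$$x_2+\max_z\,(1-z)(h_2-x_2),$$

where $z$ ranges over the corresponding side of $\mathcal Z(B)$. Since $1-z\ge1-\bar\sigma_z>0$, this endpoint is smaller than, equal to or larger than $x_2$ exactly when $h_2$ is. The same argument applies to the lower endpoints.

*Part (b).* By (P3), the limit $\Omega_\omega$ is fixed by $\mathcal H_\omega$. By (P2),

$$B\subseteq\mathcal H_\omega(B)\quad\Longrightarrow\quad B\subseteq\mathcal H_\omega^k(\mathcal X)\text{ for all }k\quad\Longrightarrow\quad B\subseteq\Omega_\omega.\tag{13}$$

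So $\Omega_\omega$ is the largest fixed box of $\mathcal H_\omega$. In the same way, $\mathcal F_\omega^k(\mathcal X)$ decreases to the largest fixed box of $\mathcal F_\omega$. The two boxes coincide by (a).

*Part (c).* As $\tanh$ is strictly increasing,

$$\Omega_\omega=\mathcal H_\omega(\Omega_\omega)\subset\operatorname{int}\mathcal H_{\omega'}(\Omega_\omega).$$

By (13), $\Omega_\omega\subseteq\Omega_{\omega'}$. Hence $\mathcal H_{\omega'}(\Omega_\omega)\subseteq\Omega_{\omega'}$, which proves the first claim. As $\omega'\downarrow\omega$, the boxes $\Omega_{\omega'}$ decrease to a box containing $\Omega_\omega$. This box is fixed by $\mathcal H_\omega$ because of (P3), so it equals $\Omega_\omega$. ∎

### B. Proof of Theorem 5

*Widths of a fixed box.* Let $B=\Omega_0$, whose definition requires only $\bar u$, and let $\Delta$ be its vector of widths. Since $B=\mathcal H_0(B)$, we have $B\subset(-1,1)^n$. We show that

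$$\Delta\le J(\xi,r)\Delta\quad\text{for some }\xi\in[0,1)^n\text{ and }r\in\mathcal R(B).\tag{14}$$

Fix $j$. Let $[x_1,x_2]$ and $[r_1,r_2]$ be the $j$-th sides of $B$ and $\mathcal R(B)$, and put $I_j=[\operatorname{artanh}x_1,\operatorname{artanh}x_2]$. Define $\xi_{(j)}\in[0,1)$ so that $\xi_{(j)}^2$ is the mean of $\tanh^2$ over $I_j$, or its value there if $I_j$ is a point. From $\tanh'=1-\tanh^2$ and $\sigma'=\sigma(1-\sigma)$ we obtain

$$\Delta_{(j)}=(1-\xi_{(j)}^2)\operatorname{length}(I_j),\qquad(|U_r|\Delta)_{(j)}=\int_{r_1}^{r_2}\frac{dt}{t(1-t)}.\tag{15}$$

Let $\pi_{(j)}$ be the width of the interval $[r_1,r_2]\cdot[x_1,x_2]$. We claim that, for some $r_{(j)}\in[r_1,r_2]$,

$$\pi_{(j)}\le r_{(j)}\Delta_{(j)}+r_{(j)}(1-r_{(j)})\,\xi_{(j)}\,(|U_r|\Delta)_{(j)}.\tag{16}$$

If $x_1<0<x_2$, then $\pi_{(j)}=r_2\Delta_{(j)}$ and we take $r_{(j)}=r_2$. Otherwise we may suppose by symmetry that $0\le x_1\le x_2$. Taking $r_{(j)}=(r_1+r_2)/2$ gives

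$$\pi_{(j)}=r_2x_2-r_1x_1=r_{(j)}\Delta_{(j)}+(r_2-r_1)\frac{x_1+x_2}{2}.$$

The function $\tanh$ is concave on $I_j$, so $(x_1+x_2)/2$ is at most its mean over $I_j$. By the Cauchy–Schwarz inequality, this mean is at most $\xi_{(j)}$. The function $1/(t(1-t))$ is convex, so Jensen's inequality and (15) give

$$r_2-r_1\le r_{(j)}(1-r_{(j)})(|U_r|\Delta)_{(j)}.$$

This proves (16).

The equality $B=\mathcal H_0(B)$ yields $\operatorname{length}(I_j)=(|U_h|\pi)_{(j)}$. Substituting this and (16) into (15) proves (14).

*Conditions (C1) and (C2).* Under either condition, $\operatorname{sr}J(\xi,r)<1$ whenever $\xi\in[0,1)^n$ and $r\in(0,\bar\sigma_r]^n$. For (C2) this follows from $\|J(\xi,r)\|\le\mu$. In particular it holds for the pair in (14). Since $J\ge0$, we get $\Delta\le J^k\Delta\to0$.

Thus $\Omega_0$ is a single point, and this point is an equilibrium. Every equilibrium is a fixed box and so lies in $\Omega_0$, which gives uniqueness. The spectral inequality in Assumption 4 is the case $\xi=|\bar x|$, $r=r(\bar x,\bar u)$.

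*Condition (C3).* Put

$$P=\big(D(r)+D(r\circ(1-r)\circ\xi)|U_r|\big)D(1-\xi^2).$$

Then $\operatorname{sr}J=\operatorname{sr}(|U_h|P)$. For scalars $\xi\in[0,1)$ and $r\in(0,1)$, define $\theta(\xi,r)=r(1-\xi^2)+4r(1-r)\xi$. We have

$$1-\theta(\xi,r)=r\big(\xi-2(1-r)\big)^2+(1-r)(1-2r)^2>0,$$

because both squares vanish only for $r=1/2$ and $\xi=1$. Hence $\bar\theta=\max_j\theta(\xi_{(j)},r_{(j)})<1$, and

$$Pv\le\bar\theta\max\{v,\tfrac14|U_r|v\}.$$

By (C3), $|U_h|Pv\le\bar\theta v$. As $v>0$, it follows that $\operatorname{sr}J\le\bar\theta<1$, which is (C1). ∎

### C. Proof of Lemma 6

Let $x\in\mathcal X$ and $|B|_x\le t$, and let $z,r,h$ be the unperturbed values at $(x,u)$. For $x'\in B$ and $r'\in\mathcal R(B,u)$,

$$\|r'\circ x'-r\circ x\|\le\|r'\circ(x'-x)\|+\|(r'-r)\circ x\|\le\Big(\bar\sigma_r+\frac{\|U_r\|}4\Big)t.$$

Therefore, for every $\omega\ge0$,

$$|\mathcal H_\omega(B,u)|_{h(x,u)}\le\mu t+\omega.\tag{17}$$

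For $z'\in\mathcal Z(B,u)$ and $h'\in\mathcal H_0(B,u)$ we have

$$z'\circ x'+(1-z')\circ h'-f(x,u)=z'\circ(x'-x)+(1-z')\circ(h'-h)+(z'-z)\circ(x-h).$$

The first two terms together have norm at most $\rho_\mu t$. The third has norm at most $(1+\bar\phi_h)\|U_z\|t/4$. These bounds add up to $\rho_st$, and the first estimate follows by induction.

For the second estimate, note that $\log(1-\sigma)$ is 1-Lipschitz. Hence $|z'-z|\le(\exp(\|U_z\|t)-1)(1-z)$. Moreover $(1-z)\circ(x-h)=x-f(x,u)$. If $\|U_z\|t\le1$, the third term is thus at most $2\|U_z\|t\,\|f(x,u)-x\|$. Since $\rho_\mu\ge\bar\sigma_z\ge1/2$,

$$|\mathcal F(B,u)|_{f(x,u)}\le\rho_\mu\exp\big(4\|U_z\|\,\|f(x,u)-x\|\big)\,t.$$

Apply this at steps $l=0,\dots,i-1$ with radius $\rho_\mu^lG_lt$. The smallness condition holds at each step because $G_l\le G_i$. ∎

### D. Proof of Lemma 9

*Contraction towards $\bar x$.* We first prove that Assumption 4 implies

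$$|\mathcal F_0^k(B)|_{\bar x}\le\epsilon_k|B|_{\bar x}\quad\text{for all boxes }B,\qquad\text{with }\epsilon_k\to0.\tag{18}$$

Let $\bar r=r(\bar x,\bar u)$, $\bar J=J(|\bar x|,\bar r)$ and $v=\sum_{k\ge0}\bar J^k\mathbf 1$. Then $v\ge\mathbf 1$ and $\bar Jv=v-\mathbf 1$. For small $t$, the set $E_t=\{x:|x-\bar x|\le tv\}$ is a box. For $x\in E_t$ and $r\in\mathcal R(E_t)$, Taylor's formula gives

$$|r\circ x-\bar r\circ\bar x|\le t\big(\bar r\circ v+\bar r\circ(1-\bar r)\circ|\bar x|\circ(|U_r|v)\big)+O(t^2).$$

Hence $|h-\bar x|\le t\bar Jv+O(t^2)$, uniformly for $h\in\mathcal H_0(E_t)$. There are therefore $t_1>0$ and $\mu_0\in(0,1)$ such that $\mathcal H_0(E_t)\subseteq E_{\mu_0t}$ for $t\le t_1$. It follows that $\mathcal F_0(E_t)\subseteq E_{\lambda_0t}$, with $\lambda_0=\bar\sigma_z+(1-\bar\sigma_z)\mu_0<1$.

If $|B|_{\bar x}\le t_1$, this yields $|\mathcal F_0^k(B)|_{\bar x}\le\|v\|\lambda_0^k|B|_{\bar x}$. Otherwise,

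$$|\mathcal F_0^k(B)|_{\bar x}\le\frac{|\mathcal F_0^k(\mathcal X)|_{\bar x}}{t_1}\,|B|_{\bar x},$$

and the fraction tends to zero by Lemma 3(b). This proves (18).

*Part (a).* By Assumption 7 and Lemma 3(c), the box $\mathcal X_f=\Omega_{\omega_2}$ is admissible for some $\omega_2>\bar w_h$. Set $T=\Omega_{\omega_1}$, where $\omega_1=0$ if $\bar w_h=0$, and $\bar w_h<\omega_1<\omega_2$ otherwise.

For $\omega\ge\bar w_h$ we have $\mathcal F(\Omega_\omega)\subseteq\mathcal F_\omega(\Omega_\omega)=\Omega_\omega$. Together with Lemma 3(c), this gives (T1) and (T2).

If $\bar w_h=0$, property (T3) follows from (18) for large $M$. If $\bar w_h>0$, the boxes $\mathcal F^k(\mathcal X)$ converge to $\Omega_{\bar w_h}\subset\operatorname{int}T$, so the left side of (T3) is zero for large $M$. In both cases $\Omega_{\bar w_h}\subset\operatorname{int}\mathcal X_f$, which gives $\mathcal F^{M-1}(\mathcal X)\subseteq\mathcal X_f$ for large $M$.

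*Part (b).* Assumption 4 holds by Theorem 5. Let $\tau=\bar w_h/(1-\mu)<\alpha$. The definition of $\alpha$ shows that $\mathcal N(\bar x,\alpha)$ is admissible and that $T=\mathcal N(\bar x,\tau)$ satisfies (8) strictly. By (17),

$$|B|_{\bar x}\le t\quad\Longrightarrow\quad|\mathcal H(B)|_{\bar x}\le\tau+\mu(t-\tau).$$

Applied to the fixed box $\Omega_{\bar w_h}$, this gives $\Omega_{\bar w_h}\subseteq T$, and hence Assumption 7. For $t\ge\tau$ it also gives

$$\mathcal F(\mathcal N(\bar x,t))\subseteq\mathcal N\big(\bar x,\tau+\rho_\mu(t-\tau)\big).$$

The choices $t=\tau$ and $t=\alpha$ prove (T1) and (T2). Since $\mathcal X$ is convex, $|B|_T=\max\{0,|B|_{\bar x}-\tau\}$. The choice $t=\tau+|B|_T$ then proves (T3). ∎

### E. Proof of Theorem 11

*Recursive feasibility.* Let $u_{i|k}$ and $B_{i|k}$ be the optimal inputs and boxes at time $k$, continued with $\bar u$. At time $k+1$ consider the candidate $\tilde u_i=u_{i+1|k}$, with predicted boxes $\tilde B_i$. By (7), $\tilde B_0=B_{k+1}\subseteq B_{1|k}$. By (P2) and induction,

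$$\tilde B_i\subseteq B_{i+1|k}\quad\text{for all }i\ge0.\tag{19}$$

The boxes $B_{1|k},\dots,B_{N+M-1|k}$ are admissible, and $B_{N+M|k}\subseteq\mathcal F(\mathcal X_f)\subseteq\mathcal X_f$. The candidate is therefore feasible.

*Constraint satisfaction.* The input belongs to $\mathcal U$ by construction. The state belongs to the admissible box $B_k$, so $y_k\in\mathcal Y$. This proves (a).

*Feasible initial boxes.* If $B_0\subseteq\mathcal X_f$, the constant sequence $\bar u$ is feasible by (T2). The other two claims follow from $B_{N+M-1|k}\subseteq\mathcal F^{M-1}(\mathcal X)$.

*Decrease of the optimal cost.* The function $\ell$ is nondecreasing with respect to inclusion and satisfies

$$\lambda_{\min}(Q)|B|_T^2\le\ell(B)\le n\lambda_{\max}(Q)|B|_T^2.$$

Let $V_k$ be the optimal cost. By (19),

$$V_{k+1}-V_k\le-\ell(B_k)-\|u_k-\bar u\|_R^2+\ell(B_{N|k})-s|B_{N|k}|_T^2+s|B_{N+M|k}|_T^2.$$

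Since $B_{N+M|k}=\mathcal F^M(B_{N|k})$, property (T3) bounds the last three terms by

$$\big(n\lambda_{\max}(Q)-s(1-\rho^2)\big)|B_{N|k}|_T^2\le0.$$

Thus

$$V_{k+1}\le V_k-\lambda_{\min}(Q)|B_k|_T^2-\|u_k-\bar u\|_R^2.\tag{20}$$

*Upper bound on the optimal cost.* Let $K\ge1$ be a Lipschitz constant of $\mathcal F_\omega(B,u)$ with respect to the sum of the distances in its three arguments. A box $B$ is contained in the box $\mathcal N(T,|B|_T)$, whose distance from $T$ is at most $|B|_T$. As $\mathcal F(T)\subseteq T$, we get $|\mathcal F(B)|_T\le K|B|_T$.

If $|B_k|_T\le\delta_f$, the constant sequence $\bar u$ is feasible, and its cost is at most a constant times $|B_k|_T^2$. Otherwise $V_k\le V_{\max}|B_k|_T^2/\delta_f^2$, where $V_{\max}$ bounds the cost over all boxes and inputs. Hence $V_k\le c_V|B_k|_T^2$ for some $c_V>\lambda_{\min}(Q)$.

*Estimate (11).* Put $\lambda_1=(1-\lambda_{\min}(Q)/c_V)^{1/2}$. By (20), $V_{k+1}\le\lambda_1^2V_k$. Therefore

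$$\lambda_{\min}(Q)|B_k|_T^2+\|u_k-\bar u\|_R^2\le V_k\le c_V\lambda_1^{2k}|B_0|_T^2.$$

This proves (11) with rate $\lambda_1$ and some constant $C_1$.

*Estimate (12).* Let $\eta_k=\|u_k-\bar u\|+\|w_{h,k}\|$. For fixed $k$, define $S_0=\{x_k\}$ and $S_{i+1}=\mathcal F_{\|w_{h,k+i}\|}(S_i,u_{k+i})$. By (P1), $x_{k+i}\in S_i$. By (P3), the distance between $S_i$ and $\mathcal F_0^i(\{x_k\})$ is at most $K^i\sum_{l<i}\eta_{k+l}$. Hence

$$\|x_{k+i}-\bar x\|\le\epsilon_i\|x_k-\bar x\|+K^i\sum_{l<i}\eta_{k+l},\tag{21}$$

with $\epsilon_i$ as in (18). Since $\bar x\in T$, estimate (11) gives

$$\eta_k\le C_1\lambda_1^k|B_0|_{\bar x}+\|w_{h,k}\|.$$

Also $\|x_0-\bar x\|\le|B_0|_{\bar x}$. Choose $M_0\ge1$ with $\epsilon_{M_0}\le1/2$. Apply (21) on consecutive blocks of length $M_0$, and once on the final incomplete block. Summing the resulting geometric series gives (12) for any $\lambda$ with $\max\{\lambda_1,2^{-1/M_0}\}<\lambda<1$. ∎

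### F. Proof of Theorem 12

We first recall the constraints of [5]. For observer gains $L_z$ and $L_r$, let

$$\begin{aligned}
\rho_o&=\bar\sigma_z+(1-\bar\sigma_z)\|U_h\|\big(\bar\sigma_r+\tfrac14\|U_r-L_rU_o\|\big)+\tfrac14(1+\bar\phi_h)\|U_z-L_zU_o\|,\\
L_{\max}&=\tfrac14(1+\bar\phi_h)\|L_zU_o\|+\tfrac14\bar\sigma_z\|U_h\|\|L_rU_o\|.
\end{aligned}$$

Set $a_0=c$ and $a_{i+1}=\rho_oa_i+\rho_s^iL_{\max}c$. The scheme also uses vectors $b_i\ge0$ and a number $\tilde e\ge\hat e$. The nominal trajectory $x_i$ from $x_0=\hat x$ must satisfy

$$L(U_ox_i+b_o)+w_L\le d-a_i\hat e-b_i\quad(i<N),$$

$$\|x_N-\bar x\|\le\alpha':=\min_j\frac{(d-L\bar y-w_L-a_N\tilde e-b_N)_{(j)}}{c_{(j)}}.$$

The set-point assumption of [5] is $\alpha'>0$.

Since $\alpha\ge\alpha'>0$ and $\mu\le\nu<1$, Lemma 9(b) applies. The condition $s\ge n\lambda_{\max}(Q)/(1-\rho_s^2)$ of [5] implies ours, because $\rho_\mu\le\rho_s$.

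The triangle inequality and $\bar\sigma_z\ge1-\bar\sigma_z$ give $\rho_o+L_{\max}\ge\rho_s$. By induction, $a_i\ge\rho_s^ic$. By Lemma 6, the boxes $B_i$ predicted from $\mathcal N(\hat x,\hat e)$ satisfy $|B_i|_{x_i}\le\rho_s^i\hat e$. For $i<N$ and $x\in B_i$, we thus have

$$L(U_ox+b_o)+w_L\le d-a_i\hat e-b_i+\rho_s^i\hat e\,c\le d,$$

so $B_i$ is admissible. Finally $\alpha'\le\alpha-\rho_s^N\hat e$, and hence $|B_N|_{\bar x}\le\alpha'+\rho_s^N\hat e\le\alpha$. ∎

### G. Proof of Theorem 14

*Part (a).* Take $t$ so small that the ball of radius $t$ about $\bar x$ lies in $\mathcal X$. The output constraint at $k=0$ gives $L\bar y+w_L+tc\le d$. As $c>0$, this implies (9).

Reduce $t$ further so that $\|U_o\|Ct\le\bar w_y$. For any $x_0\in\mathcal N(\bar x,t)$, choose recursively

$$w_{y,k}=-U_o(x_k-\bar x).$$

This sequence satisfies (3), by induction. Indeed $x_k$ depends only on the earlier noise values, which satisfy (3), so $\|x_k-\bar x\|\le Ct$.

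With this noise $y_k=\bar y$ for all $k$. The controller therefore applies the same inputs for all these initial states. Let $x_k$ and $x'_k$ be the trajectories from $\bar x$ and $\bar x+tv$, where $\|v\|=1$, and let $A=\partial_xf(\bar x,\bar u)$. All states and inputs are within $Ct$ of the equilibrium, and $f$ is smooth. Hence, for each fixed $k$,

$$x_k'-x_k=tA^kv+O(t^2)\quad\text{as }t\to0.$$

On the other hand, $\|x'_k-x_k\|\le2C\lambda^kt$. Dividing by $t$ and letting $t\to0$ gives $\|A^k\|\le2C\lambda^k$. Thus $\operatorname{sr}A\le\lambda<1$.

*Part (b).* The spectral radius of a nonnegative matrix is nondecreasing in its entries. Statement 1 therefore gives (C1) for every network within the bounds, and statement 2 follows from Theorem 5. Statement 2 implies statement 3 by Lemma 9(a) and Theorem 11, applied with $B_0=\mathcal N(\bar x,t)$ and $t\le\delta_f$.

Suppose now that statement 1 fails. Take $U_h=U_h^\star$, $U_r=U_r^\star$, and a pair $(\xi,r)$ with $\operatorname{sr}J(\xi,r)\ge1$. For any update gate and any $W_r$, $W_h$, $U_o$ and $\bar u$, set

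$$b_r=\sigma^{-1}(r)-W_r\bar u-U_r\xi,\qquad b_h=\operatorname{artanh}\xi-W_h\bar u-U_h(r\circ\xi).$$

Then $\bar x=\xi$ is an equilibrium with reset gate $r$, and $b_o$ can be chosen so that (9) holds.

Since $\bar x-h(\bar x,\bar u)=0$, the derivative of the update gate does not contribute to the Jacobian. With $\bar z=z(\bar x,\bar u)$,

$$A=D(\bar z)+D(1-\bar z)J(\xi,r).$$

By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $J(\xi,r)v\ge v$. Then $Av\ge v$ and $A\ge0$, so $A^kv\ge v$ for all $k$ and $\operatorname{sr}A\ge1$. By part (a), this equilibrium is not exactly regulable, and statement 3 fails. ∎
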